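# STRUCTURE OF EVERYWHERE TANGENTIALLY CONVEX FUNCTIONS ON $\mathbb{R}^n$, WITH AN APPLICATION TO STRONG KARUSH–KUHN–TUCKER CONDITIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We describe the real functions on $\mathbb{R}^n$ that are tangentially convex at every point, without assuming continuity. On each of countably many compact sets covering $\mathbb{R}^n$, such a function has the same values and tangential subdifferentials as a Lipschitz Michel–Penot regular function. We deduce that these functions are exactly the sums of a Gâteaux differentiable function and a function with finite convex Hadamard directional derivatives. The second summand can be chosen as a series of Lipschitz Michel–Penot regular functions. Examples in the plane show that, in general, the series cannot be finite, its terms cannot be Clarke regular, and convexity of the derivative cannot be omitted. We also characterize the sets on which a tangential subdifferential can have dimension at least $k$. Finally, for multiobjective semi-infinite programs with such objectives and a closed feasible set, we obtain strong Karush–Kuhn–Tucker conditions at properly efficient solutions. They hold under Abadie and closedness conditions, outside a relatively nowhere dense, $\sigma$-porous subset of the boundary of the feasible set.

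**Mathematics Subject Classification.** 49J52, 26B05, 90C29, 90C34.

*Keywords and phrases:* Tangential subdifferential, Michel–Penot regularity, Lipschitz extension, singular set, multiobjective semi-infinite programming, strong Karush–Kuhn–Tucker conditions.

## 1. Introduction

In multiobjective semi-infinite programming (MSIP), finitely many objectives are minimized subject to an arbitrary family of inequalities. A Karush–Kuhn–Tucker (KKT) condition is called strong when no objective has a zero multiplier. For finitely many constraints, regularity conditions leading to strong KKT conditions were given in [14] for differentiable data and in [7] for directionally differentiable data. For MSIP with Lipschitz data, optimality conditions were obtained with the Clarke gradient in [9] and with the Michel–Penot (MP) subdifferential in [3]. Tung [22] removed the Lipschitz assumption by using the tangential subdifferential.

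This subdifferential goes back to Pshenichnyi [21]. It is defined when the directional derivative is finite and convex in the direction, a property called tangential convexity [12]. Its applications include convex feasible sets with nonconvex descriptions [15], bilevel programs [13] and problems under uncertainty [16]. The usual argument in its favor is the size of the class. It contains the Gâteaux differentiable functions, which may be discontinuous, and also the convex, Clarke regular and MP regular functions [22, Remark 2.9]. Programs mixing Gâteaux differentiable and Lipschitz functions had been studied in [23]. Two questions therefore arise. What else does the class contain? And how does it differ from the smaller Hadamard class, to which the objectives must belong in [22, Propositions 3.4 and 3.10]?

At a single point there is little to say, since a function minus its first-order approximation is Gâteaux differentiable there. That splitting, however, changes with the point. We answer both questions for functions $\phi:\mathbb{R}^n\to\mathbb{R}$ that are tangentially convex at *every* point.

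- Countably many Lipschitz MP regular functions reproduce all the values and tangential subdifferentials of $\phi$, with no exceptional point (Theorem 3.4). This holds simultaneously for infinite families that are tangentially convex uniformly in the index.
- One has $\phi=\gamma+\sum_k h_k$, where $\gamma$ is Gâteaux differentiable everywhere and each $h_k$ is Lipschitz and MP regular. The series is Hadamard directionally differentiable, and at each point only finitely many terms contribute to its derivative (Theorem 3.5). Thus two of the classes listed in [22] generate the whole class, and all discontinuities can be placed in the Gâteaux differentiable summand.
- The sets $\{x\mid\dim\partial^T\phi(x)\ge k\}$, for $1\le k\le n$, are exactly the countable unions of compact pieces of codimension-$k$ graphs of differences of Lipschitz MP regular functions (Theorem 3.10).

The closest earlier results known to us come from real analysis. The extension theorems of [1, 11] prescribe a *linear* derivative on a closed set. Zajíček [25] proved that an everywhere Gâteaux differentiable function on $\mathbb{R}^n$ is Fréchet differentiable outside a nowhere dense $\sigma$-porous set. Our theorems allow nonlinear derivatives and hold on the exceptional set as well. Singular sets of convex functions were described in [19, 24]. Benoist [2] bounded the set where the lower Dini subdifferential of a lower semicontinuous function is multivalued, but a tangential subgradient need not belong to that subdifferential. Our category argument on cones is of the kind used in [25], and our extension formula is modeled on McShane's [17]. The main new step is Lemma 3.3, which compares the first-order approximations at any two points of a suitable compact set.

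Section 2 fixes the notation. Section 3 contains the structure theorems and three examples showing their limits. Section 4 treats strong KKT conditions for MSIP.

## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $B(x,r)$ for an open ball and $e_1,\dots,e_n$ for the standard basis. The boundary and the convex hull of $A$ are $\operatorname{bd}A$ and $\operatorname{co}A$. The convex cone generated by $A$ and the origin is $\operatorname{cone}A$, and $A^-$ is the negative polar cone. We set $\operatorname{dist}(\cdot,\emptyset)=\infty$. The contingent cone $T(A,x)$ consists of the $v$ such that $x+\tau_jv_j\in A$ for some $\tau_j\downarrow0$ and $v_j\to v$.

**Definition 2.1** ([12, 15, 21])**.** A function $\phi:\mathbb{R}^n\to\mathbb{R}$ is *tangentially convex* at $x$ if
$$\phi'(x,v):=\lim_{\tau\downarrow0}\frac{\phi(x+\tau v)-\phi(x)}{\tau}$$
exists, is finite for all $v$, and is convex in $v$. The *tangential subdifferential* $\partial^T\phi(x)$ is the compact convex set with support function $\phi'(x,\cdot)$. Put
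$$P_x(z):=\phi(x)+\phi'(x,z-x).$$
If $\phi'(x,\cdot)$ is linear, $\phi$ is *Gâteaux differentiable* at $x$. If $\phi(z)=P_x(z)+o(\|z-x\|)$, we call $\phi$ *Hadamard tangentially convex* at $x$.

The last property says that the Hadamard directional derivative exists and is finite and convex. It is the requirement on the objectives in Assumption (A1) of [22], and it implies continuity at $x$.

**Definition 2.2** ([4, 18])**.** A locally Lipschitz function $\phi$ is *Clarke regular*, respectively *MP regular*, at $x$ if $\phi'(x,\cdot)$ exists and equals
$$\phi^\circ(x,v):=\limsup_{y\to x,\ \tau\downarrow0}\frac{\phi(y+\tau v)-\phi(y)}{\tau},$$
respectively
$$\phi^\diamond(x,v):=\sup_w\limsup_{\tau\downarrow0}\frac{\phi(x+\tau(v+w))-\phi(x+\tau w)}{\tau}.$$

When no point is named, these properties are required at every point.

**Remark 2.3.** We use the following standard facts.

(i) A Lipschitz function that is tangentially convex at $x$ is Hadamard tangentially convex there. It is also MP regular there, because sublinearity gives $\sup_w[\phi'(x,v+w)-\phi'(x,w)]=\phi'(x,v)$. Conversely, MP regularity implies tangential convexity.

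(ii) Finite sums and maxima preserve tangential convexity.

(iii) The function $\phi^\circ(\cdot,v)$ is upper semicontinuous [4].

(iv) Under a pointwise limit of continuous maps into a separable normed space, open sets have $F_\sigma$ preimages. The restriction of such a limit to a nonempty compact subset of $\mathbb{R}^n$ has a point of continuity.

**Definition 2.4.** A family $(\phi_s)_{s\in S}$ of tangentially convex functions is *uniformly tangentially convex* if, for each fixed $x$ and $v$, the difference quotients converge to $\phi_s'(x,v)$ uniformly in $s$, and $\sup_s|\phi_s'(x,v)|<\infty$.

No uniformity in $x$ or $v$ is required, so every finite family of tangentially convex functions qualifies. Uniformity in the index is the usual hypothesis for differentiating a supremum; see [21] and [22, Proposition 4.3].

**Lemma 2.5** ([10])**.** *Let $\phi:\mathbb{R}^n\to\mathbb{R}$ be continuous in each variable separately. Then, for every $z$ and $\varepsilon>0$, each neighborhood of $z$ contains a nonempty open set on which $|\phi-\phi(z)|<\varepsilon$.*

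Consequently, if $p,q$ are continuous and $|\phi-p|\le q$ on a dense subset of an open set, the inequality holds on the whole open set. Tangentially convex functions are continuous on every line, so this applies to them.

**Lemma 2.6.** *Let $\psi:\mathbb{R}^n\to\mathbb{R}$ be $L$-Lipschitz, let $C$ be closed and let $\eta>0$. There is an $(L+1)$-Lipschitz function $\tilde\psi$, of class $C^\infty$ outside $C$, with*
$$|\tilde\psi-\psi|\le\eta\min\{1,\operatorname{dist}(\cdot,C)^2\}.\tag{2.1}$$
*If $\psi$ is tangentially convex at each point of $C$, then $\tilde\psi$ is MP regular, and the two functions have the same values and tangential subdifferentials on $C$.*

*Proof.* Take a locally finite smooth partition of unity $(\chi_i)_{i\ge1}$ on $\mathbb{R}^n\setminus C$ with compact supports. Choose mollifications $\psi_i$ of $\psi$ with $|\psi_i-\psi|\le\eta_i$, where
$$\eta_i\sup\|\nabla\chi_i\|\le2^{-i},\qquad \eta_i\le\eta\min\{1,\operatorname{dist}(\operatorname{supp}\chi_i,C)^2\}.$$
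Let $\tilde\psi=\sum_i\chi_i\psi_i$ outside $C$ and $\tilde\psi=\psi$ on $C$. Then (2.1) holds and $\tilde\psi$ is continuous. Outside $C$, the gradient
$$\nabla\tilde\psi=\sum_i\chi_i\nabla\psi_i+\sum_i(\psi_i-\psi)\nabla\chi_i$$
has norm at most $L+1$. Splitting a segment at its first and last points in $C$ gives the global Lipschitz bound. The last assertion follows from (2.1) and Remark 2.3(i). $\square$

We call $\tilde\psi$ a *smoothing of $\psi$ outside $C$*.

## 3. Structure of tangentially convex functions

### 3.1. Lipschitz models

In this subsection, $\phi=(\phi_s)_{s\in S}$ is a uniformly tangentially convex family on $\mathbb{R}^n$, and $P_x=(P_{s,x})_{s\in S}$ is the family of its first-order approximations at $x$. For a family of numbers, $|\cdot|$ denotes the supremum of the absolute values.

**Lemma 3.1.** *Let $x\in\mathbb{R}^n$ and $\varepsilon\in(0,1]$.*

(i) *For every nonempty open $V\subset\mathbb{R}^n$, there are an open ball $B\subset V$ and $r>0$ such that*
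$$|\phi(x+\tau v)-P_x(x+\tau v)|\le\varepsilon\tau\quad\forall v\in B,\ \tau\in(0,r].$$

(ii) *There are $\delta\in(0,\varepsilon]$ and $r>0$ with the following property. If $0<a:=\|z-x\|\le r$, then $B(z,\varepsilon a)$ contains an open ball of radius $\delta a$ on which $|\phi-P_x|\le\varepsilon a$.*

*Proof.* (i) Let $V_k$ be the set of $v\in V$ for which the inequality holds for all $\tau\in(0,1/k]$. These sets cover $V$. By Baire's theorem, some $V_k$ is dense in a ball $B\subset V$. For fixed $s$ and $\tau\le1/k$, Lemma 2.5 extends the inequality to all $v\in B$.

(ii) Cover the unit sphere by finitely many open balls of radius $\varepsilon/2$ and apply (i) to each. Let $\delta$ be the least radius of the resulting balls, and let $r$ be the least of the resulting bounds on $\tau$. Given $z$, use a covering ball containing $(z-x)/a$ and take $\tau=a$. $\square$

**Lemma 3.2.** *The space $\mathbb{R}^n$ is a countable union of nonempty compact sets $E$, each admitting a constant $L\ge1$ such that, for all $x\in E$:*

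(i) *every component of $P_x$ is $L$-Lipschitz;*

(ii) $|\phi(y)-\phi(x)|\le L\|y-x\|$ *for all $y\in E$;*

(iii) $|\phi(y)-P_x(y)|=o(\|y-x\|)$ *as $y\to x$ in $E$.*

*Proof.* Put $e_{n+i}=-e_i$. Take an integer $k\ge1$ and open balls $B_i\subset B(e_i,1/(2\sqrt n))$, $1\le i\le 2n$, with rational centers and radii. Let $F$ be the set of $x$ satisfying
$$|\phi(x+\tau v)-\phi(x)|\le k\tau\quad\forall v\in\bigcup_iB_i,\ \tau\in(0,1/k].\tag{3.1}$$
For each $x$, the sublinear functions $\phi_s'(x,\cdot)$ are bounded uniformly in $s$ at the points $e_i$, and hence on bounded sets. Lemma 3.1(i) therefore shows that the countably many sets $F$ cover $\mathbb{R}^n$.

Each $F$ is closed. Indeed, let $x_j\in F$ tend to $x$, and fix $v\in B_i$ and $\tau\in(0,1/k]$. For large $j$ we have $x+\tau v\in x_j+\tau B_i$, so
$$|\phi(x+\tau v)-\phi(x_j)|\le k\tau.\tag{3.2}$$
Thus $\limsup_j|\phi(x_j)-\phi(x)|\le k\tau+|\phi(x+\tau v)-\phi(x)|$. Letting $\tau\downarrow0$ gives $\phi(x_j)\to\phi(x)$. Now (3.2) gives $x\in F$.

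Write $B_1=B(v_0,\rho)$, and note that its elements have norm at most 2. Express $F$ as a countable union of compact sets $E$ of diameter at most $\rho/(2k)$, discarding empty ones. Put $L=\max\{2\sqrt n\,k,\ 4k/\rho\}$.

(i) Let $\xi\in\partial^T\phi_s(x)$, and choose $i$ with $\langle\xi,e_i\rangle\ge\|\xi\|/\sqrt n$. For $v\in B_i$,
$$\frac{\|\xi\|}{2\sqrt n}\le\langle\xi,v\rangle\le\phi_s'(x,v)\le k.$$

(ii) For $y\ne x$, put $\tau=2\|y-x\|/\rho\le1/k$. The point $x+\tau v_0$ belongs to $y+\tau B_1$. Applying (3.1) at $x$ and at $y$ gives $|\phi(y)-\phi(x)|\le2k\tau\le L\|y-x\|$.

(iii) Fix $\eta\in(0,1/4]$. For $y\in E\setminus\{x\}$, put $a=\|y-x\|$, $\tau=\eta a$ and $z=y+\tau v_0$. Then $0<\|z-x\|\le2a$. If $a$ is small, Lemma 3.1(ii) with $\varepsilon=\rho\eta/2$ provides
$$z'\in B(z,\rho\tau)=y+\tau B_1,\qquad |\phi(z')-P_x(z')|\le\rho\tau.$$
Also $|\phi(z')-\phi(y)|\le k\tau$ by (3.1), and $|P_x(z')-P_x(y)|\le2L\tau$ by (i). Hence
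$$|\phi(y)-P_x(y)|\le(k+\rho+2L)\eta a.$$
Since $\eta$ is arbitrary, (iii) follows. $\square$

Near $x$, the function $\phi$ may be unbounded, and Lemma 3.1 controls it only on certain balls. The next lemma eliminates $\phi$ by finding a point where the controls from $x$ and from $y$ both apply.

**Lemma 3.3.** *Let $E$ and $L$ be as in Lemma 3.2. There are nondecreasing functions $\omega_x:[0,\infty)\to[0,1]$, $x\in E$, with $\omega_x(a)\to0$ as $a\downarrow0$, such that*
$$|P_x(z)-P_y(z)|\le6L\big(\omega_x(\|z-x\|)\|z-x\|+\omega_y(\|z-y\|)\|z-y\|\big)\tag{3.3}$$
*for all $x,y\in E$ and $z\in\mathbb{R}^n$.*

*Proof.* For $x\in E$, start with $\varepsilon_1(x)=1/2$. Given $\varepsilon_j(x)$, take $\delta_j(x)$ from Lemma 3.1(ii), and put $\varepsilon_{j+1}(x)=\delta_j(x)/2\le\varepsilon_j(x)/2$. Choose $r_j(x)$ strictly decreasing to zero so that:

(a) Lemma 3.1(ii) holds with $\varepsilon_j(x)$, $\delta_j(x)$ and $r=2r_j(x)$;

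(b) $|\phi(y)-P_x(y)|\le\varepsilon_j(x)\|y-x\|$ for $y\in E$ with $\|y-x\|\le2r_j(x)$.

Define $\omega_x(0)=0$ and
$$\omega_x(a)=\begin{cases}1,&a>r_2(x),\\ \varepsilon_j(x),&r_{j+2}(x)<a\le r_{j+1}(x),\quad j\ge1.\end{cases}$$

Fix $x,y,z$, and write $a=\|z-x\|$, $b=\|z-y\|$, $\alpha=\omega_x(a)$ and $\beta=\omega_y(b)$. We may assume $b\le a$ and $a>0$, so that $\|y-x\|\le2a$. Then
$$|P_x(y)-\phi(y)|\le4L\alpha a.$$
This follows from Lemma 3.2(i),(ii) if $\alpha=1$, and from (b) otherwise. Since $P_y(y)=\phi(y)$, we obtain
$$|P_x(z)-P_y(z)|\le2Lb+4L\alpha a.$$
This proves (3.3) if $b\le\alpha a$ or $\beta=1$. In the remaining case,
$$0<\alpha,\beta<1,\qquad\alpha a<b,\qquad\beta b<a.\tag{3.4}$$

From now on we use only (3.4), which is symmetric in $x$ and $y$. Write $\alpha=\varepsilon_j(x)$ and $\beta=\varepsilon_l(y)$, and put $\alpha'=\varepsilon_{j+1}(x)$ and $\beta'=\varepsilon_{l+1}(y)$. Interchanging $x$ and $y$ if necessary, assume $\beta'b\le\alpha'a$.

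By (a), there is a ball $B(z_1,\delta_j(x)a)\subset B(z,\alpha a)$ on which $|\phi-P_x|\le\alpha a$. Since $\|z_1-z\|<\alpha a<b$, we have
$$0<\|z_1-y\|<2b\le2r_{l+1}(y).$$
Apply (a) at $y$, with index $l+1$, to the point $z_1$. It gives a point $z'$ with
$$\|z'-z_1\|<2\beta'b\le2\alpha'a=\delta_j(x)a,\qquad |\phi(z')-P_y(z')|\le2\beta'b\le\beta b.$$
Thus $z'$ also lies in the first ball, and $|P_x(z')-P_y(z')|\le\alpha a+\beta b$. As $\|z'-z\|<\alpha a$, we conclude that
$$|P_x(z)-P_y(z)|\le(2L+1)\alpha a+\beta b.\qquad\square$$

**Theorem 3.4.** *Let $(\phi_s)_{s\in S}$ be uniformly tangentially convex on $\mathbb{R}^n$. There are compact sets $E_k$ covering $\mathbb{R}^n$, constants $L_k$ and functions $\psi_{k,s}:\mathbb{R}^n\to\mathbb{R}$, $k\ge1$, such that, for all $k$ and $s$:*

(i) *$\psi_{k,s}$ is $L_k$-Lipschitz, MP regular, and of class $C^\infty$ outside $E_k$;*

(ii) *$\psi_{k,s}(x)=\phi_s(x)$ and $\partial^T\psi_{k,s}(x)=\partial^T\phi_s(x)$ for every $x\in E_k$.*

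*Proof.* Let $E$ be one of the sets in Lemma 3.2. Put
$$W_x(a)=\int_0^{2a}\omega_x(t)\,dt.$$
This function is 2-Lipschitz, satisfies $W_x(a)\ge a\omega_x(a)$, and is $o(a)$ as $a\downarrow0$. Define
$$\psi_s(z)=\inf_{y\in E}\big\{P_{s,y}(z)+6LW_y(\|z-y\|)\big\}.$$
For $x\in E$, inequality (3.3) bounds this infimum from below, and the choice $y=x$ bounds it from above. Together they give
$$|\psi_s(z)-P_{s,x}(z)|\le6LW_x(\|z-x\|)=o(\|z-x\|).$$
So $\psi_s$ is finite and has the same value and directional derivatives as $\phi_s$ at each point of $E$. As a finite-valued infimum of $13L$-Lipschitz functions, it is $13L$-Lipschitz. A smoothing of $\psi_s$ outside $E$ has the required properties. $\square$

### 3.2. Decomposition

From here on, $\phi$ denotes a single function.

**Theorem 3.5.** *For $\phi:\mathbb{R}^n\to\mathbb{R}$, the following are equivalent.*

(i) *$\phi$ is tangentially convex at every point.*

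(ii) *$\phi=\gamma+\sum_{k\ge1}h_k$, where $\gamma$ is Gâteaux differentiable, each $h_k$ is Lipschitz and MP regular, $|h_k|\le2^{-k}$, and for every $x$ there is $N$ with*
$$\sum_{k>N}|h_k(z)|\le\|z-x\|^2\quad\forall z\in\mathbb{R}^n.\tag{3.5}$$

(iii) *$\phi=\gamma+h$, where $\gamma$ is Gâteaux differentiable and $h$ is Hadamard tangentially convex.*

*In* (ii), *with $N$ as in* (3.5),
$$\partial^T\phi(x)=\nabla\gamma(x)+\sum_{k\le N}\partial^Th_k(x).\tag{3.6}$$

*Proof.* (i)$\Rightarrow$(ii). Take $E_k$ and $\psi_k$ from Theorem 3.4. Put $C_1=\emptyset$ and $C_k=E_1\cup\dots\cup E_{k-1}$. Let $\tilde\psi_k$ be a smoothing of $\psi_k$ outside $C_k$, with $\eta=2^{-k}$, and set $h_k=\psi_k-\tilde\psi_k$. Then $h_k$ is Lipschitz and
$$|h_k|\le2^{-k}\min\{1,\operatorname{dist}(\cdot,C_k)^2\}.$$
At points of $C_k$ its derivative is zero. Near any other point it differs from $\psi_k$ by a smooth function. Hence it is MP regular.

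Fix $x$, and let $N$ be the least index with $x\in E_N$. There are three kinds of terms.

- For $k>N$ we have $x\in C_k$, which gives (3.5).
- For $k<N$ we have $x\notin E_k\cup C_k$, so $h_k$ is smooth near $x$.
- For $k=N$, the function $\tilde\psi_N$ is smooth near $x$, and $\psi_N'(x,\cdot)=\phi'(x,\cdot)$.

It follows that $\gamma:=\phi-\sum_kh_k$ has a linear directional derivative at $x$. Since $x$ is arbitrary, $\gamma$ is Gâteaux differentiable.

(ii)$\Rightarrow$(iii). By (3.5), the function $h=\sum_kh_k$ differs from a finite sum of Lipschitz MP regular functions by at most $\|z-x\|^2$. Remark 2.3(i) gives (iii) and (3.6).

(iii)$\Rightarrow$(i) is immediate. $\square$

**Remark 3.6.** In (iii), $\phi$ and $\gamma$ have the same points of discontinuity. Moreover, $\phi$ is Hadamard tangentially convex exactly where $\gamma$ is Fréchet differentiable. Results on these exceptional sets for Gâteaux differentiable functions therefore extend to tangentially convex functions. For instance, by the theorem of [25] quoted in Section 1, $\phi$ is Hadamard tangentially convex outside a nowhere dense $\sigma$-porous set.

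The first example shows that Clarke regular terms do not suffice, even if the series of derivatives is only required to converge pointwise. Its oscillation argument is of the kind used in [8] for differences of semicontinuous functions.

**Example 3.7.** *There is a Lipschitz tangentially convex $\phi$ on $\mathbb{R}^2$ for which no Gâteaux differentiable $\gamma$ and locally Lipschitz Clarke regular functions $h_j$ satisfy*
$$\phi'(x,v)=\langle\nabla\gamma(x),v\rangle+\sum_{j\ge1}h_j'(x,v)\quad\forall x,v.\tag{3.7}$$

Let $u_0:\mathbb{R}\to[0,1]$ be continuous, supported in $[-1,1]$, and equal to 1 on $[-3/4,3/4]$. Put $D_0=\{0\}$, and define
$$u_{N+1}(t)=u_0(t)-\sum_{i\ge1}u_N\big(8^i(t-2^{-i})\big),\qquad D_{N+1}=\{0\}\cup\bigcup_{i\ge1}(2^{-i}+8^{-i}D_N).$$
The summands have disjoint supports in $(0,3/4)$, and the union of these supports has density zero at 0. By induction, $0\le u_N\le1$, $u_N(0)=1$, every point is a Lebesgue point of $u_N$, and $u_N$ is continuous outside the countable compact set $D_N$.

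Give $0\in D_N$ rank $N$, and give $2^{-i}+8^{-i}t\in D_{N+1}$ the rank of $t\in D_N$. Again by induction, each $t\in D_N$ of rank $r\ge1$ is a limit of points $t_i$ of rank $r-1$ with $|u_N(t_i)-u_N(t)|=1$.

Enumerate the open intervals with rational endpoints. Inside the $k$th, choose a nondegenerate closed interval $I_k$, and let $\theta_k$ be $u_{5^k}$ transported affinely from $[-1,1]$ to $I_k$, together with its ranked points. Choose $I_k$ to avoid the countable compact sets attached to $\theta_1,\dots,\theta_{k-1}$. Put $\theta=\sum_k4^{-k}\theta_k$. The terms before the $k$th are continuous on $I_k$, and the sum of the later terms lies in $[0,4^{-k}/3]$. Hence the sequences $t_i\to t$ attached to $\theta_k$ satisfy
$$\liminf_i|\theta(t_i)-\theta(t)|\ge\tfrac23\,4^{-k}.\tag{3.8}$$

Every point is a Lebesgue point of the bounded function $w=e^\theta$. So $W(t)=\int_0^tw$ is Lipschitz and everywhere differentiable, with $W'=w$. Define
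$$\phi(x)=\max\{W(x_1),x_2\}.$$
At $x(t)=(t,W(t))$ we have $\phi'(x(t),v)+\phi'(x(t),-v)=|w(t)v_1-v_2|$.

Suppose that (3.7) holds. The seminorms $h_j'(x(t),v)+h_j'(x(t),-v)$ then sum to $|w(t)v_1-v_2|$. Each vanishes at $(1,w(t))$, so it equals $a_j(t)|w(t)v_1-v_2|$, where $a_j\ge0$ and $\sum_ja_j=1$. Taking $v=e_2$ and $v=e_1$ in Remark 2.3(iii) shows that $a_j$ and $a_jw$ are upper semicontinuous.

By Baire's theorem, some $a_j$ has a positive lower bound on an interval $I$. On $I$, the functions $p=\log(a_jw)$ and $q=\log a_j$ are bounded and upper semicontinuous, and $p-q=\theta$. Let $I_k\subset I$, and consider a sequence in (3.8). The numbers $A_i=p(t)-p(t_i)$ and $B_i=q(t)-q(t_i)$ have nonnegative lower limits. Therefore, for large $i$,
$$A_i+B_i=|A_i-B_i|+2\min\{A_i,B_i\}\ge\tfrac12\,4^{-k}.$$
Descending through the $5^k$ ranks shows that $p+q$ oscillates by at least $\frac12(5/4)^k$ on $I_k$. Since $I$ contains intervals $I_k$ with arbitrarily large $k$, this contradicts boundedness.

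An infinite series is clearly needed if the diameters of $\partial^T\phi(x)$ are not locally bounded. The second example shows that it may be needed even when they are bounded. It iterates the fact that a kink produces a larger directional derivative, an idea familiar from [20].

**Example 3.8.** *There is a Hadamard tangentially convex $\phi$ on $\mathbb{R}^2$, with $\operatorname{diam}\partial^T\phi(x)$ bounded and tending to zero as $x\to0$, such that $\phi-\gamma$ is not Lipschitz near 0 for any Gâteaux differentiable $\gamma$.*

Let $J=[-1/4,1/4]\times\{0\}$, and let $(u_i)$ be a dense sequence in the unit circle. Consider the closed discs with
$$\text{center }(j2^{-i},\pm2^{-i}),\qquad\text{radius }2^{-i-2},\qquad i\ge2,\quad|j|\le2^{i-2}.$$
They are disjoint, lie in $B(0,1/2)$, and accumulate only on $J$. For each disc, choose a similarity $\Lambda$ from the closed unit disc onto it that takes the direction $e_1$ to $u_i$. Denote its ratio by $r_\Lambda$. Let $\mathcal J_k$ consist of the images of $J$ under compositions of $k-1$ such similarities.

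We claim that, for all $N\ge0$ and $\eta>0$, there is a Hadamard tangentially convex $\psi$, compactly supported in $B(0,1)$, with $|\psi|\le\eta$, $\operatorname{diam}\partial^T\psi\le2$, and
$$\psi'(x,v)=\langle b(x),v\rangle+|\langle\nu,v\rangle|\tag{3.9}$$
at every point $x$ of every segment in $\mathcal J_1\cup\dots\cup\mathcal J_N$. Here $\nu$ is a unit normal to the segment and $b(x)$ is some vector.

For $N=0$, take $\psi=0$. To pass from $N$ to $N+1$, let $\psi_\Lambda$ satisfy the claim for $N$ with $\eta=r_\Lambda$. Choose a smooth $\chi:\mathbb{R}^2\to[0,1]$, supported in $B(0,1/2)$ and equal to 1 near $J$. Consider
$$\chi(x)|x_2|+\sum_\Lambda r_\Lambda\psi_\Lambda(\Lambda^{-1}x).$$
The sum over $\Lambda$ is bounded in absolute value by $x_2^2$, so it has zero Fréchet derivative on the horizontal axis. Off the axis, it is locally finite and the first term is smooth. This function has all the required properties except the bound by $\eta$. Subtracting a sufficiently close mollification proves the claim.

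Put $r_N=2^{-N-2}$ and $\Theta_N(z)=(2^{-N},0)+r_Nz$. Let $\psi_N$ satisfy the claim for $N$ with $\eta=r_N$, and define
$$\phi=\sum_{N\ge1}N^{-1/4}r_N\,\psi_N\circ\Theta_N^{-1}.$$
The supports are disjoint and $|\phi(x)|\le\|x\|^2$. So $\phi$ is Hadamard tangentially convex, and its subdifferentials have the stated diameters.

Suppose that $\phi-\gamma$ is $L$-Lipschitz near 0. For large $N$, the function $h=N^{1/4}r_N^{-1}(\phi-\gamma)\circ\Theta_N$ is $N^{1/4}L$-Lipschitz on the unit disc. It satisfies (3.9), with other vectors $b(x)$. Define the slope of a segment as the absolute increment of $h$ between its endpoints divided by its length. Let $m_k$ be the supremum of the slopes in $\mathcal J_k$.

Take $J'\in\mathcal J_k$ with $k\le N$. By (3.9), $h$ is differentiable along $J'$. The mean value theorem gives $x\in J'$ at which $\|b(x)\|$ is at least the slope of $J'$. Orient $\nu$ so that $\langle b(x),\nu\rangle\ge0$, and put $p=b(x)+\nu$. Then $\|p\|^2\ge\|b(x)\|^2+1$. Since $h$ is Lipschitz,
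$$h(z)=h(x)+\langle p,z-x\rangle+o(\|z-x\|)\quad\text{for }\langle\nu,z-x\rangle\ge0.$$
By construction, this half-plane contains segments of $\mathcal J_{k+1}$ that converge to $x$, have lengths comparable to their distances from $x$, and have directions tending to $p/\|p\|$. Their slopes tend to $\|p\|$. Hence $m_{k+1}^2\ge m_k^2+1$, and
$$N\le m_{N+1}^2\le N^{1/2}L^2.$$
This is false for large $N$.

The third example shows that convexity of the derivative is essential. The decomposition fails even for quasidifferentiable functions in the sense of [5].

**Example 3.9.** *There is a continuous $\phi$ on $\mathbb{R}^2$, with a continuous piecewise linear directional derivative at every point, that is not the sum of a Gâteaux differentiable and a Hadamard directionally differentiable function.*

Let $C$ be a Cantor set in the unit circle. The convex hulls of the closures of its complementary arcs are disjoint caps. A line meets at most two caps, since each cap it meets contains one of its intersection points with the circle.

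In the $k$th cap, choose a triangle $\Delta_k$ with one vertex $y_k$ at an end of the arc and the other two in the interior of the cap. Let $b_k\ge0$ be a pyramid function over $\Delta_k$, vanishing outside $\Delta_k$, scaled so that $\max_{\|v\|=1}b_k'(y_k,v)=1$. Then $b_k\le\operatorname{diam}\Delta_k\to0$, so $\phi=\sum_kb_k$ is continuous. Each line meets at most two triangles. Hence $\phi'(x,\cdot)=b_k'(x,\cdot)$ on $\Delta_k$, and $\phi'(x,\cdot)=0$ outside the triangles.

Suppose that $\phi=\gamma+h$ were a decomposition of the stated kind. Then $h$ is continuous, and
$$\kappa(x):=\max_{\|v\|=1}\big[\phi'(x,v)+\phi'(x,-v)\big]=\lim_{j\to\infty}\max_{\|v\|=1}j\big[h(x+v/j)+h(x-v/j)-2h(x)\big]$$
is a pointwise limit of continuous functions. But $\kappa\ge1$ on the countable dense subset $\{y_k\}$ of $C$, and $\kappa=0$ on the rest of $C$. This contradicts Remark 2.3(iv).

### 3.3. Singular sets

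For $1\le k\le n$, put $\Sigma_k(\phi)=\{x\mid\dim\partial^T\phi(x)\ge k\}$. An *MP surface of codimension $k$* is a set that, after a permutation of coordinates, has the form
$$\{(y,z)\in\mathbb{R}^{n-k}\times\mathbb{R}^k\mid z_i=u_i(y)-\hat u_i(y),\ i=1,\dots,k\},\tag{3.10}$$
with $u_i,\hat u_i$ Lipschitz and MP regular. For $k=n$ this is a point. The partial minimization in the next proof follows the method used for convex functions in [24].

**Theorem 3.10.** *Let $1\le k\le n$. A set $A\subset\mathbb{R}^n$ equals $\Sigma_k(\phi)$ for some everywhere tangentially convex $\phi$ if and only if it is a countable union of compact subsets of MP surfaces of codimension $k$. In that case, $\phi$ can be chosen Lipschitz and differentiable outside $A$.*

*Proof.* *Necessity.* Theorem 3.4 gives $\Sigma_k(\phi)=\bigcup_j\Sigma_k(\psi_j)$. We may therefore assume that $\phi$ is $L$-Lipschitz.

Regard support functions as continuous functions on the unit sphere, with the supremum norm. The map $x\mapsto\phi'(x,\cdot)$ is a pointwise limit of continuous difference quotients. Having dimension at least $k$ is an open condition on compact convex sets. So $\Sigma_k(\phi)$ is $F_\sigma$. Since MP surfaces are closed, it remains to cover this set by countably many of them.

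Choose a splitting $x=(y,z)$ of the coordinates with $z\in\mathbb{R}^k$, rational $p\in\mathbb{R}^k$ and $c>0$, and a closed rational ball $Q\subset\mathbb{R}^k$. Let $Q'$ be the concentric closed ball of twice the radius. Let $F$ be the closed set of $(y,z)$ such that $z\in Q$ and
$$\phi(y,z')\ge\phi(y,z)+\langle p,z'-z\rangle+2c\|z'-z\|\quad\forall z'\in Q'.\tag{3.11}$$
These countably many sets cover $\Sigma_k(\phi)$. Indeed, if $x\in\Sigma_k(\phi)$, the projection of $\partial^T\phi(x)$ onto some $k$ coordinates contains a ball $B(p,3c)$. Remark 2.3(i) then gives (3.11) for a small $Q$ containing $z$.

Fix a nonempty $F$. Its projection $D$ onto $\mathbb{R}^{n-k}$ is closed, because $Q$ is compact. Put $p_0=p$ and $p_i=p+ce_i$ for $1\le i\le k$. Define the $L$-Lipschitz functions
$$q_i(y)=\min_{z'\in Q'}\big[\phi(y,z')-\langle p_i,z'\rangle\big].$$
For $x=(y,z)\in F$, each minimum is attained at $z$. Therefore
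$$z_i=\big(q_0(y)-q_i(y)\big)/c,\qquad i=1,\dots,k.\tag{3.12}$$
If $z_\tau$ attains the minimum defining $q_i(y+\tau v)$, then (3.11) gives $c\|z_\tau-z\|\le2L\tau\|v\|$. It follows that
$$q_i'(y,v)=\min_w\big[\phi'(x,(v,w))-\langle p_i,w\rangle\big].$$
The upper estimate comes from testing $z'=z+\tau w$, and the lower estimate from cluster points of $(z_\tau-z)/\tau$. The right side is convex in $v$. So $q_i$ is tangentially convex at every point of $D$. After smoothing the $q_i$ outside $D$, (3.12) places $F$ in an MP surface.

*Sufficiency.* Write $A=\bigcup_jA_j$, where $A_j$ is a compact subset of a surface (3.10). The function
$$(y,z)\mapsto\sum_{i=1}^k\max\{z_i+\hat u_i(y),\,u_i(y)\}$$
is Lipschitz and tangentially convex. On the surface, its derivative in the direction $(0,w)$ is $\sum_i\max\{w_i,0\}$. Its subdifferential there projects onto $[0,1]^k$, so it has dimension at least $k$.

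Let $h_j$ be a smoothing of this function outside $A_j$. Choose $c_j>0$ with $\sum_jc_j(\operatorname{Lip}h_j+|h_j(0)|)<\infty$, and put $\phi=\sum_jc_jh_j$. By dominated convergence, directional derivatives can be taken termwise. Thus $\phi$ is Lipschitz, tangentially convex, and differentiable outside $A$. For $x\in A_j$, the set $\partial^T\phi(x)$ contains a translate of $c_j\partial^Th_j(x)$. Hence $\Sigma_k(\phi)=A$. $\square$

In particular, an everywhere tangentially convex function on $\mathbb{R}^n$, continuous or not, is Gâteaux differentiable outside countably many Lipschitz hypersurfaces.

## 4. Strong KKT optimality conditions

Let $T$ be an arbitrary index set, let $I=\{1,\dots,m\}$, and consider
$$\text{(P)}\qquad\min\ f(x)=(f_1(x),\dots,f_m(x))\quad\text{s.t.}\quad g_t(x)\le0,\ t\in T,\quad x\in\mathbb{R}^n.$$
Its feasible set is $\Omega$, and $T(x)$ is the set of active indices at $x\in\Omega$. The KKT condition at $\bar x\in\Omega$ is
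$$0\in\sum_{i\in I}\alpha_i\partial^Tf_i(\bar x)+\sum_{t\in T(\bar x)}\lambda_t\partial^Tg_t(\bar x),\tag{4.1}$$
where $\alpha\in\mathbb{R}^m_+\setminus\{0\}$, $\lambda_t\ge0$, and only finitely many $\lambda_t$ are nonzero. It is strong if every $\alpha_i>0$.

**Corollary 4.1.** *Suppose that the $f_i$ and $g_t$ together form a uniformly tangentially convex family on $\mathbb{R}^n$. There are compact sets $E_k$ covering $\mathbb{R}^n$ and programs $(\mathrm P_k)$, each with equi-Lipschitz MP regular data, such that $(\mathrm P)$ and $(\mathrm P_k)$ have, within $E_k$, the same feasible points, objective values, active indices and KKT multipliers.*

*Proof.* Apply Theorem 3.4 to the whole family. $\square$

We now use the Lipschitz models to remove Hadamard differentiability from the necessary conditions. In exchange, the objectives must be tangentially convex everywhere, and an exceptional set appears. No uniformity is required of the constraints.

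A subset $A$ of a set $\Gamma$ is *porous in $\Gamma$ at $x$* if there are $c>0$ and points $z_j\in\Gamma\setminus\{x\}$ tending to $x$ with $\operatorname{dist}(z_j,A)\ge c\|z_j-x\|$. A set is *$\sigma$-porous in $\Gamma$* if it is a countable union of sets that are porous in $\Gamma$ at each of their points.

**Lemma 4.2.** *Let the $f_i$ be tangentially convex on $\mathbb{R}^n$, and let $\Omega$ be closed. There is a set $Z$, nowhere dense and $\sigma$-porous in $\Gamma:=\operatorname{bd}\Omega$, with the following property. For all $x\in\Omega\setminus Z$ and $v\in T(\Omega,x)$, there are $\tau_j\downarrow0$ and $v_j\to v$ such that*
$$x+\tau_jv_j\in\Omega,\qquad\frac{f_i(x+\tau_jv_j)-f_i(x)}{\tau_j}\to f_i'(x,v)\quad\forall i\in I.\tag{4.2}$$

*Proof.* Take $E_k$ and $\psi_{k,i}$ from Theorem 3.4 for the family $(f_i)$. Let $Z$ consist of the $x\in\Gamma$ at which $E_k\cap\Gamma$ is porous in $\Gamma$ for every $k$ with $x\in E_k$. The sets $Z\cap E_k$ show that $Z$ is $\sigma$-porous. By Baire's theorem, the interiors in $\Gamma$ of the sets $E_k\cap\Gamma$ have a union that is dense in $\Gamma$. This union misses $Z$, so $Z$ is nowhere dense in $\Gamma$.

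Let $x\in\Omega\setminus Z$, and take $x+\tau_jw_j\in\Omega$ with $\tau_j\downarrow0$ and $w_j\to v$. If $x+\tau_jv\in\Omega$ along a subsequence, take $v_j=v$.

Otherwise $x\in\Gamma$, and for large $j$ the segment from $x+\tau_jw_j$ to $x+\tau_jv$ contains a point $z_j\in\Gamma$. Choose $k$ such that $x\in E_k$ and $E_k\cap\Gamma$ is not porous in $\Gamma$ at $x$. There are points $x+\tau_jv_j\in E_k\cap\Gamma\subset\Omega$ within $o(\tau_j)$ of $z_j$, and then $v_j\to v$. At these points and at $x$, each $f_i$ equals the Lipschitz function $\psi_{k,i}$. Theorem 3.4(ii) gives (4.2). $\square$

A point $\bar x\in\Omega$ is *locally weakly efficient* if no nearby feasible point strictly improves every objective. It is *locally properly efficient* [6] if there is $M>0$ with the following property: for every nearby feasible $x$ and every $i$ with $f_i(x)<f_i(\bar x)$, some $j$ satisfies
$$f_i(\bar x)-f_i(x)\le M\big(f_j(x)-f_j(\bar x)\big).$$

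Put $K(\bar x)=\operatorname{cone}\bigcup_{t\in T(\bar x)}\partial^Tg_t(\bar x)$. We use the Abadie condition and two conditions from [22], written with directional derivatives in the form in which they are used there.

- (ACQ): $K(\bar x)^-\subset T(\Omega,\bar x)$.
- (EARC): every $v\in K(\bar x)^-$ with $f_i'(\bar x,v)<0$ for all $i$ belongs to $T(\Omega,\bar x)$.
- (GCRC): for each $i$, some $v$ satisfies $f_j'(\bar x,v)<0$ for $j\ne i$ and $g_t'(\bar x,v)<0$ for $t\in T(\bar x)$.

**Proposition 4.3.** *Let $f$, $\Omega$ and $Z$ be as in Lemma 4.2, and let $\bar x\in\Omega\setminus Z$. Suppose that the active $g_t$ are tangentially convex at $\bar x$ and that $K(\bar x)$ is closed.*

(i) *If $\bar x$ is locally weakly efficient and* (EARC) *holds, then the KKT condition holds. If* (GCRC) *also holds, it is strong.*

(ii) *If $\bar x$ is locally properly efficient and* (ACQ) *holds, then the strong KKT condition holds.*

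*Proof.* For feasible $x$ near $\bar x$, put $\Delta_i=f_i(x)-f_i(\bar x)$. In both cases $\max_i\Delta_i\ge0$. In case (ii), we also have $\Delta_i\ge-M\max_j\Delta_j$ for all $i$. Hence
$$\max_i\Delta_i+\rho\sum_i\Delta_i\ge0,$$
with $\rho=0$ in case (i) and $\rho=1/(mM)$ in case (ii). Lemma 4.2 gives
$$\max_if_i'(\bar x,v)+\rho\sum_if_i'(\bar x,v)\ge0\quad\forall v\in T(\Omega,\bar x).\tag{4.3}$$
The left side is the support function of the compact convex set
$$D=\operatorname{co}\bigcup_i\partial^Tf_i(\bar x)+\rho\sum_i\partial^Tf_i(\bar x).$$

If $0$ were outside the closed convex set $D+K(\bar x)$, separation would give $v\in K(\bar x)^-$ at which this support function is negative. By (EARC) or (ACQ), respectively, $v\in T(\Omega,\bar x)$, contrary to (4.3). So $0\in D+K(\bar x)$.

Since the subdifferentials are convex, this gives (4.1) with $\alpha_i=\theta_i+\rho$, where $\theta_i\ge0$ and $\sum_i\theta_i=1$. This proves (ii) and the first assertion of (i). Finally, suppose that (GCRC) holds and $\alpha_i=0$. Pairing (4.1) with the corresponding direction $v$ gives $0<0$, which is impossible. $\square$

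The exceptional set cannot be omitted, even for continuous Gâteaux differentiable objectives.

**Example 4.4.** Let $n=m=2$, $T=[-1,1]$ and $g_t(x)=t(x_2-x_1^2)$. Define
$$f_1(x)=f_2(x)=\frac{x_1(x_2-x_1^2)^2}{x_1^4+x_2^2}\quad(x\ne0),\qquad f_1(0)=f_2(0)=0.$$
The objectives are continuous and Gâteaux differentiable everywhere, with gradient $(1,0)$ at the origin. They vanish on the feasible parabola, so the origin is properly efficient. The cone $K(0)=\{0\}\times\mathbb{R}$ is closed and (ACQ) holds, but (4.1) fails.

**Remark 4.5.** Proposition 4.3 does not follow from the generic Hadamard property in Remark 3.6, because that property can fail at every feasible point. In Example 3.9, replace each $b_k$ by a smooth bump of height 1 supported in the interior of $\Delta_k$. The resulting function is Gâteaux differentiable everywhere and discontinuous at every point of the closed set $C$.

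**Remark 4.6.** Two questions remain open. The first is to characterize the functions for which one locally Lipschitz summand suffices in Theorem 3.5; Example 3.8 shows that a bound on the diameters of the subdifferentials is not enough. The second is whether Theorems 3.4 and 3.5 have analogues for continuous functions on separable Banach spaces. Our proof uses compactness of the unit sphere in Lemma 3.1(ii).
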